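\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\Xobs}{X_{1:n}^{\mathrm{obs}}}
\newcommand{\far}{\overline{\Theta}_{\epsilon}}

\title{Posterior Consistency from Low-Dimensional Sketches:\\
A Short Proof via Truncation and Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural posterior estimation (NPE) uses simulations to fit the conditional density of a parameter given a summary of the data. Wieck-Sosa and Shalizi proved that, for a time series model with $p$ parameters, NPE is consistent when the summary consists of $2p+1$ time-averaged random Fourier features. Their proof combines a high-order moment inequality for dependent processes with a testing argument and an entropy bound for a local mixture. We give a short proof that needs none of these, and quotes only Hoeffding's inequality for independent variables, martingale convergence, and Pinsker's inequality. It also yields slightly more: one simulation budget serves every true parameter, and the condition on temporal dependence can be relaxed.
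\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1^{\mathrm{obs}},\ldots,X_n^{\mathrm{obs}}$ be a time series in $\R^d$, produced by a simulator at a fixed but unknown parameter $\theta_0\in\Theta\subset\R^p$. When the likelihood cannot be evaluated, one can draw parameters from a reference density $\pi$, run the simulator at each of them, and learn the conditional density of the parameter given a summary $S_n$ of the output. The procedure is \textit{consistent} if the learned density, evaluated at the observed summary, concentrates at $\theta_0$.

The main theorem of \citet{wss_main}, their Theorem~2, establishes consistency when $S_n$ is a \textit{sketch}: the time-average of $k\geq 2p+1$ random Fourier features. This paper gives a simpler proof of that theorem, with no added hypothesis.

The central observation is that the parameter that generated a sketch and a fresh draw from the posterior have the same joint law with that sketch. If the sketch is close to its limiting value at the first parameter, it is equally likely to be close to its limiting value at the second, and then the two parameters are close to each other. This bounds the error on average over $\pi$, and Pinsker's inequality turns the average into a bound at $\theta_0$. The whole argument is in Appendix~\ref{app:main}.

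\subsection{Related Work}\label{sec:related}

The only earlier proof of the theorem that we know of is the original one. We keep its underlying balance, in which a tail probability of order $o(n^{-p/2})$ is set against a neighborhood of reference mass of order $n^{-p/2}$. We also keep its way of controlling the mean of the sketch. Table~\ref{tab:compare} lists what changes.

\begin{table}[ht]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.18\linewidth}p{0.42\linewidth}p{0.33\linewidth}@{}}
\toprule
Task & \citet{wss_main} & This paper\\
\midrule
Tail of the sketch & Dependence measures of the feature process at a moment above $p$, then the inequality of \citet[Theorem~3.2]{mies} & Truncate the memory of the data, then use Hoeffding's inequality\\[3pt]
Posterior mass & A test, a local mixture, and level sets of the posterior mass & Resample the parameter\\[3pt]
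Passage to $\theta_0$ & Convexity of relative entropy, data processing, the log-sum inequality, and an entropy bound & Pinsker's inequality\\[3pt]
Simulation budget & Chosen for each $\theta_0$ & Chosen once\\
\bottomrule
\end{tabular}
\end{table}

Each device we use is known, and our contribution is their combination. The resampling symmetry is often called the Nishimori identity. \citet{jalal} use it to show that a posterior sample is within a factor of two of any estimator, and our Step~2 is a version of their argument. Passing to a fixed parameter through a small total variation neighborhood is Le Cam's method; see \citet[Section~2.3]{kleijn}, who also develops the general approach through tests and local mixtures. The bound on martingale increments by the physical dependence measure is due to \citet{wu}, and the resulting finite-memory approximation is standard \citep{liuwu,zhangwu}. Splitting a finitely dependent sum into independent subsums goes back at least to \citet{hoeffding}. For other consistency results based on summaries, see \citet{frazier_abc} on approximate Bayesian computation and \citet{frazier_sbi} on neural methods.

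The number $2p+1$ comes from a separate identifiability result \citep{wss_est}, whose conclusion is a hypothesis of the main theorem. It is an instance of the principle of \citet{sontag}, and Wieck-Sosa and Shalizi derive it from the finite witness theorem of \citet{amir}. For completeness we include a direct proof, for which we claim no novelty. It uses derivatives of least order, as in \citet{mityagin}, and the same treatment of Sontag's dimension count appears in a recent preprint on quantum divergences \citep{renyi}.

\section{Methods and Main Ideas}\label{sec:methods}

\textsc{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|Y\|_{\mathcal{L}^q}=(\E\|Y\|^q)^{1/q}$. The integral of $f$ against a measure $P$ is $Pf$, and $x_{s:t}=(x_s,\ldots,x_t)$. The law of a length-$n$ series generated at $\theta$ is $P_{\theta,n}$. Simulator maps and conditional densities are understood to be jointly measurable in their arguments.

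\subsection{Random Fourier Features}

Fix a lag order $m\geq 0$. For $i=1,\ldots,k$, draw frequencies $\Omega_i=(\Omega_{i,1},\ldots,\Omega_{i,m+1})$ with $\Omega_{i,j}\sim N(0,I_d)$ and a phase $\alpha_i\sim U(-\pi,\pi)$, all independently. The features $\varphi=(\varphi_1,\ldots,\varphi_k)$ and, for $n>m$, the sketch are
\[
\varphi_i(x_{1:m+1})=\cos\Big(\sum_{j=1}^{m+1}\Omega_{i,j}\cdot x_j+\alpha_i\Big),
\qquad
S_n(x_{1:n})=\frac{1}{n-m}\sum_{t=m+1}^n\varphi(x_{t-m:t}).
\]
Except in Theorem~\ref{thm:injective}, the draw of the features is held fixed.

\subsection{Algorithm}

The method of \citet{wss_main} generates $B$ independent pairs $\theta^{(r)}\sim\pi$, $X_{1:n}^{(r)}\sim P_{\theta^{(r)},n}$. Let $\pi_n(\theta\mid s)$ be the exact conditional density of $\theta^{(r)}$ given $S_n(X_{1:n}^{(r)})=s$. An estimate $\hat\pi_{n,B}(\theta\mid s)$ of it is fitted to the simulated parameters and sketches, and then evaluated at $s=S_n(\Xobs)$. The simulations are independent of the observations, and their law does not involve $\theta_0$.

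\subsection{Plan of the Proof}

Step~1 shows that the sketch misses its limit by a fixed amount with probability $o(n^{-p/2})$. A crude truncation suffices, because the features are bounded and we can afford to keep a memory of length $n^\gamma$ for any $\gamma<1$. Step~2 deduces by resampling that the error of NPE, integrated over data-generating parameters near $\theta_0$, is also $o(n^{-p/2})$. Step~3 notes that the error changes by $O(h)$ over a ball of radius $h/\sqrt n$ around $\theta_0$. That ball has mass of order $n^{-p/2}$, so the error at its center must vanish.

\section{Theory}\label{sec:theory}

The setting is that of \citet{wss_main}, and our assumptions and theorems carry the same numbers as theirs.

\subsection{Noise Inputs}

Let $(\varepsilon_t)_{t\in\mathbb{Z}}$ be iid random variables, with history $\beps_t=(\varepsilon_t,\varepsilon_{t-1},\ldots)$. For $j\geq0$, form $\tilde{\beps}_{t,j}$ from $\beps_t$ by exchanging the single entry $\varepsilon_{t-j}$ for an independent copy. Independent replicates of the noise are marked by a superscript $(r)$, with $r=0$ reserved for the observations.

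\subsection{Assumptions}

The first three assumptions describe the simulator and its long-run behavior.

\begin{assumption}\label{a:model}
There are maps $G_t^{(n)}:\R^\infty\times\Theta\to\R^d$ such that, at sample size $n$, the observations are $X_t^{\mathrm{obs}}=G_t^{(n)}(\beps_t^{(0)},\theta_0)$ and the $r$-th simulation at $\theta$ is $X_t^{(r)}=G_t^{(n)}(\beps_t^{(r)},\theta)$.
\end{assumption}

\begin{assumption}\label{a:limit}
For some measurable maps $G_t:\R^\infty\times\Theta\to\R^d$ and some $q_0>2$,
\[
\lim_{n\to\infty}\ \sup_{\theta\in\Theta}\ \frac1n\sum_{t=1}^n\big\|G_t^{(n)}(\beps_0,\theta)-G_t(\beps_0,\theta)\big\|_{\mathcal{L}^{q_0}}=0.
\]
\end{assumption}

Let $\bar P_{\theta,n}$ be the average, over $t=m+1,\ldots,n$, of the laws of $(G_{t-m}(\beps_{-m},\theta),\ldots,G_t(\beps_0,\theta))$.

\begin{assumption}\label{a:stationary}
There are laws $P_\theta$ on $\R^{(m+1)\times d}$ such that $\sup_{\theta\in\Theta}|\bar P_{\theta,n}f-P_\theta f|\to0$ for each bounded continuous $f$.
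\end{assumption}

Write $\psi_\theta$ for the characteristic function of $P_\theta$. The limiting value of the sketch is $\Phi(\theta)=P_\theta\varphi$, with coordinates
\begin{equation}\label{eq:Phi}
\Phi_i(\theta)=\operatorname{Re}\big[e^{\mathrm{i}\alpha_i}\psi_\theta(\Omega_i)\big].
\end{equation}

\begin{assumption}\label{a:analytic}
(a) $\Theta$ is a product of $p$ compact intervals of positive length. (b) Distinct parameters have distinct laws $P_\theta$. (c) For some open $O\supset\Theta$, the function $(\theta,\omega)\mapsto\psi_\theta(\omega)$ extends to $O\times\R^{(m+1)\times d}$ with jointly real analytic real and imaginary parts.
\end{assumption}

In particular, $\Phi$ is continuous by~\eqref{eq:Phi}. The following identifiability result shows that the next assumption holds for almost every draw.

\begin{theorem}[\citealp{wss_main,wss_est}]\label{thm:injective}
Under Assumptions~\ref{a:model}--\ref{a:analytic}, if $k\geq2p+1$, then $\Phi$ is injective on $\Theta$ for almost every draw of the features.
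\end{theorem}

\begin{assumption}\label{a:injective}
For the $k\geq 2p+1$ features that were drawn, $\Phi$ is injective on $\Theta$.
\end{assumption}

The remaining assumptions concern the temporal dependence, the reference density, the local behavior of the model, and the density estimator.

\begin{assumption}\label{a:dependence}
There are $\Psi>0$ and exponents $\beta>2$, $q>2$ with $\beta q>p$ such that, for all $n,t\geq 1$, $j\geq0$ and $\theta\in\Theta$,
\[
\big\|G_t^{(n)}(\beps_0,\theta)\big\|_{\mathcal{L}^q}\leq\Psi,
\qquad
\big\|G_t^{(n)}(\beps_0,\theta)-G_t^{(n)}(\tilde{\beps}_{0,j},\theta)\big\|_{\mathcal{L}^q}\leq\Psi\max(j,1)^{-\beta}.
\]
\end{assumption}

Since $\beta>2$ gives $\beta-1>\beta/2$, these exponents satisfy
\begin{equation}\label{eq:exponents}
q\geq1\qquad\text{and}\qquad(\beta-1)q>p/2.
\end{equation}
This is all that we use about them.

\begin{assumption}\label{a:prior}
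The density $\pi$ is continuous and strictly positive on $\Theta$, and the conditional densities $\pi_n(\theta\mid s)$ exist.
\end{assumption}

\begin{assumption}\label{a:kl}
Each $\theta_0\in\Theta$ has constants $C,\delta>0$ such that $D_{\mathrm{KL}}(P_{\theta_0,n}\|P_{\theta,n})\leq Cn\|\theta-\theta_0\|^2$ for all $n$ and all $\theta\in\Theta$ within distance $\delta$ of $\theta_0$.
\end{assumption}

Define the estimation error at $\theta$ by
\[
e_{n,B}(\theta)=\E\int_\Theta\big|\hat\pi_{n,B}(\theta'\mid S_n(X_{1:n}))-\pi_n(\theta'\mid S_n(X_{1:n}))\big|\,d\theta',
\]
where $X_{1:n}\sim P_{\theta,n}$ is independent of the simulations and the expectation is over both.

\begin{assumption}\label{a:estimator}
Each density $\hat\pi_{n,B}(\cdot\mid s)$ has support $\Theta$, and $\lim_{B\to\infty}e_{n,B}(\theta)=0$ for every $n$ and every $\theta\in\Theta$.
\end{assumption}

\subsection{Results}

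Let $\far=\{\theta\in\Theta:\|\theta-\theta_0\|>\epsilon\}$. Expectations in this subsection are over $\Xobs\sim P_{\theta_0,n}$ and the simulations.

\begin{theorem}\label{thm:main}
Fix $k\geq 2p+1$ and let Assumptions~\ref{a:model}--\ref{a:estimator} hold. There is a sequence $B_n\to\infty$ such that, for every $\theta_0\in\Theta$ and every $\epsilon>0$,
\[
\lim_{n\to\infty}\E\left[\int_{\far}\hat\pi_{n,B_n}(\theta\mid S_n(\Xobs))\,d\theta\right]=0.
\]
The same is true if the exponents in Assumption~\ref{a:dependence} are only required to satisfy~\eqref{eq:exponents}.
\end{theorem}

This contains Theorem~2 of \citet{wss_main}, in which $B_n$ may depend on $\theta_0$. Their corollary on the Wasserstein-1 distance $W_1$ follows with the same improvements. Let $\hat\Pi_{n,B_n}$ be the law with density $\hat\pi_{n,B_n}(\cdot\mid S_n(\Xobs))$, and let $\Pi_n^X$ be the posterior given all of $\Xobs$.

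\begin{corollary}\label{cor:wass}
In the setting of Theorem~\ref{thm:main}, $\E[W_1(\hat\Pi_{n,B_n},\delta_{\theta_0})]\to0$ for every $\theta_0\in\Theta$. If, in addition, $\E[\Pi_n^X(\far)]\to0$ for every $\epsilon>0$, then $\E[W_1(\hat\Pi_{n,B_n},\Pi_n^X)]\to0$.
\end{corollary}

\section{Conclusion and Future Work}

Consistency of NPE with random sketches follows from a truncation, a symmetry, and Pinsker's inequality. Steps~2 and~3 of the proof do not use the form of the summary. They apply to any summary that approaches a continuous injective limit with uniform tail probabilities $o(n^{-p/2})$.

Two questions remain. We have not determined whether~\eqref{eq:exponents} can be weakened further. Also, like the original theorem, ours gives no bound on $B_n$. The proof shows that a rate for the averaged error $\int_\Theta e_{n,B}(\theta)\pi(\theta)\,d\theta$ of a particular estimator would supply one.

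\begin{thebibliography}{99}

\bibitem[Amir et~al.(2023)]{amir}
Amir, T., Gortler, S.~J., Avni, I., Ravina, R., and Dym, N.
Neural injective functions for multisets, measures and graphs via a finite witness theorem.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.06529.

\bibitem[arXiv:2612.50025(2027)]{renyi}
Characterization of additive quantum R\'enyi divergences.
Preprint arXiv:2612.50025, January 2027.

\bibitem[Cover and Thomas(2006)]{cover}
Cover, T.~M. and Thomas, J.~A.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Durrett(2019)]{durrett}
Durrett, R.
\emph{Probability: Theory and Examples}. Cambridge University Press, fifth edition, 2019.

\bibitem[Frazier et~al.(2018)]{frazier_abc}
Frazier, D.~T., Martin, G.~M., Robert, C.~P., and Rousseau, J.
Asymptotic properties of approximate Bayesian computation.
\emph{Biometrika}, 105:593--607, 2018.

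\bibitem[Frazier et~al.(2024)]{frazier_sbi}
Frazier, D.~T., Kelly, R., Drovandi, C., and Warne, D.~J.
The statistical accuracy of simulation-based Bayesian inference.
arXiv:2411.12068, 2024.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jalal et~al.(2021)]{jalal}
Jalal, A., Arvinte, M., Daras, G., Price, E., Dimakis, A.~G., and Tamir, J.~I.
Robust compressed sensing MRI with deep generative priors.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2108.01368.

\bibitem[Kleijn(2017)]{kleijn}
Kleijn, B.~J.~K.
On the frequentist validity of Bayesian limits.
arXiv:1611.08444, version of November 2017.

\bibitem[Liu and Wu(2010)]{liuwu}
Liu, W. and Wu, W.~B.
Asymptotics of spectral density estimates.
\emph{Econometric Theory}, 26:1218--1245, 2010.

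\bibitem[Mies and Steland(2023)]{mies}
Mies, F. and Steland, A.
Sequential Gaussian approximation for nonstationary time series in high dimensions.
\emph{Bernoulli}, 29:3114--3140, 2023.

\bibitem[Mityagin(2020)]{mityagin}
Mityagin, B.~S.
The zero set of a real analytic function.
\emph{Mathematical Notes}, 107:529--530, 2020.

\bibitem[Sontag(2002)]{sontag}
Sontag, E.~D.
For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification.
\emph{Journal of Nonlinear Science}, 12:553--583, 2002.

\bibitem[Wieck-Sosa and Shalizi(2026a)]{wss_main}
Wieck-Sosa, M. and Shalizi, C.~R.
Compressed simulation-based inference: Neural posterior estimation for massive data via low-dimensional sketches.
arXiv:2611.21286, 2026a.

\bibitem[Wieck-Sosa and Shalizi(2026b)]{wss_est}
Wieck-Sosa, M. and Shalizi, C.~R.
Estimating dynamic models by matching random features.
arXiv:2607.21916, 2026b.

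\bibitem[Wu(2005)]{wu}
Wu, W.~B.
Nonlinear system theory: Another look at dependence.
\emph{Proceedings of the National Academy of Sciences}, 102:14150--14154, 2005.

\bibitem[Zhang and Wu(2017)]{zhangwu}
Zhang, D. and Wu, W.~B.
Gaussian approximation for high dimensional time series.
\emph{Annals of Statistics}, 45:1895--1919, 2017.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

The proof of Theorem~\ref{thm:main} quotes three textbook results.

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
If $\bar Y$ is the average of $r$ independent random variables with values in $[-1,1]$, then $\Prob(|\bar Y-\E\bar Y|>u)\leq2e^{-ru^2/2}$ for all $u>0$.
\end{lemma}

\begin{lemma}[Martingale convergence; see \citealp{durrett}, Chapter~4]\label{lem:levy}
Let $\F_1\subset\F_2\subset\cdots$ be $\sigma$-fields and $1\leq q<\infty$. If $Y\in\mathcal{L}^q$ is measurable with respect to $\sigma(\bigcup_j\F_j)$, then $\E[Y\mid\F_j]\to Y$ in $\mathcal{L}^q$.
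\end{lemma}

\begin{lemma}[Pinsker's inequality; see \citealp{cover}, Section~11.6]\label{lem:pinsker}
For probability measures $P,Q$ and measurable $g$ with values in $[0,1]$, we have $|Pg-Qg|\leq\sqrt{D_{\mathrm{KL}}(P\|Q)/2}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:injective}}\label{app:injective}

Put $D=(m+1)d+1$. For $z=(\theta,\theta')\in O^2$ and $w=(\omega,\alpha)\in\R^D$, use the extension in Assumption~\ref{a:analytic}(c) to define the real analytic function
\[
F(z,w)=\operatorname{Re}\big[e^{\mathrm{i}\alpha}\big(\psi_\theta(\omega)-\psi_{\theta'}(\omega)\big)\big].
\]
Suppose that the draw $w_i=(\Omega_i,\alpha_i)$, $i\leq k$, gives $\Phi(\theta)=\Phi(\theta')$ for some $\theta\neq\theta'$ in $\Theta$. By~\eqref{eq:Phi}, $F(z,w_i)=0$ for every $i$. Since $P_\theta\neq P_{\theta'}$, their characteristic functions differ, so $F(z,\cdot)$ is not identically zero. Being analytic on $\R^D$, it has a nonzero partial derivative at each $w_i$. Take one of least order, which is at least one, and remove one differentiation. This gives multi-indices $\nu=(\nu_1,\ldots,\nu_k)$ such that $(z,w_1,\ldots,w_k)$ lies in
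\[
M_\nu=\big\{(z,w_1,\ldots,w_k)\in O^2\times\R^{kD}:\
\partial_w^{\nu_i}F(z,w_i)=0,\ \nabla_w\partial_w^{\nu_i}F(z,w_i)\neq0\ \text{ for all } i\leq k\big\}.
\]
On $M_\nu$, the $k$ defining equations have linearly independent gradients, because the $i$-th gradient is the only one with a nonzero $w_i$ block. By the implicit function theorem, $M_\nu$ is empty or a smooth submanifold of dimension $2p+kD-k<kD$. Its projection to $\R^{kD}$ is a smooth image of a manifold of lower dimension, and so is Lebesgue null. There are countably many $\nu$, and $(w_1,\ldots,w_k)$ has a Lebesgue density. Hence $\Phi$ is almost surely injective. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph*{Step 1.}
We show that, for each $a>0$,
\begin{equation}\label{eq:tail}
\sup_{\theta\in\Theta}P_{\theta,n}\big(\|S_n(X_{1:n})-\Phi(\theta)\|_\infty>a\big)=o(n^{-p/2}).
\end{equation}
All estimates in this step are uniform in $\theta$. The cosine is $1$-Lipschitz and each time point belongs to at most $m+1$ windows, so
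\begin{equation}\label{eq:lip}
\|S_n(x_{1:n})-S_n(y_{1:n})\|_\infty\leq\frac{(m+1)\max_{i,j}\|\Omega_{i,j}\|}{n-m}\sum_{t=1}^n\|x_t-y_t\|.
\end{equation}
By~\eqref{eq:exponents}, choose $\gamma\in(0,1)$ with $\gamma(\beta-1)q>p/2$. Put $L=\lceil n^\gamma\rceil$ and $\F_{t,j}=\sigma(\varepsilon_t,\ldots,\varepsilon_{t-j})$, and define the data, its truncation, and its limiting version by
\[
X_t=G_t^{(n)}(\beps_t,\theta),\qquad X_t'=\E[X_t\mid\F_{t,L}],\qquad X_t^\circ=G_t(\beps_t,\theta).
\]
As the noise is iid, Assumptions~\ref{a:limit} and~\ref{a:dependence} are unchanged when it is shifted from time $0$ to time $t$, and $\E S_n(X^\circ)=\bar P_{\theta,n}\varphi$.

For $j\geq1$, let $\tilde X_{t,j}=G_t^{(n)}(\tilde{\beps}_{t,j},\theta)$. Then $\E[\tilde X_{t,j}\mid\F_{t,j}]=\E[X_t\mid\F_{t,j-1}]$, since both sides hold the $j$ most recent inputs fixed and integrate out the others. Telescoping with Lemma~\ref{lem:levy}, and then using Jensen's inequality and Assumption~\ref{a:dependence}, we get
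\[
\|X_t-X_t'\|_{\mathcal{L}^q}
\leq\sum_{j>L}\big\|\E[X_t-\tilde X_{t,j}\mid\F_{t,j}]\big\|_{\mathcal{L}^q}
\leq\Psi\sum_{j>L}j^{-\beta}\leq\frac{\Psi\, n^{-\gamma(\beta-1)}}{\beta-1}.
\]
By~\eqref{eq:lip} and Minkowski's inequality, $\Delta=\|S_n(X)-S_n(X')\|_\infty$ therefore has $\E[\Delta^q]=o(n^{-p/2})$. Now write
\[
\|S_n(X)-\Phi(\theta)\|_\infty\leq\Delta+\|S_n(X')-\E S_n(X')\|_\infty+\|\E S_n(X')-\Phi(\theta)\|_\infty.
\]
The first term exceeds $a/3$ with probability $o(n^{-p/2})$, by Markov's inequality.

For the second term, $\varphi(X'_{t-m:t})$ depends only on the $\ell=L+m+1$ inputs $\varepsilon_{t-m-L},\ldots,\varepsilon_t$. The summands with $t$ in one residue class modulo $\ell$ are thus independent, and $S_n(X')$ is a convex combination of the class averages. By Lemma~\ref{lem:hoeffding} and a union bound over classes and coordinates, the second term exceeds $a/3$ with probability at most $2k\ell\exp(-\lfloor(n-m)/\ell\rfloor a^2/18)$. This is $o(n^{-p/2})$ because $(n-m)/\ell\sim n^{1-\gamma}$.

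The third term is deterministic and at most
\[
\E\Delta+\E\|S_n(X)-S_n(X^\circ)\|_\infty+\|\bar P_{\theta,n}\varphi-P_\theta\varphi\|_\infty.
\]
These three quantities tend to zero, respectively by the bound on $\E[\Delta^q]$, by~\eqref{eq:lip} with Assumption~\ref{a:limit}, and by Assumption~\ref{a:stationary}. So the third term is eventually below $a/3$, and~\eqref{eq:tail} follows.

\paragraph*{Step 2.}
Since $e_{n,B}\leq2$, Assumption~\ref{a:estimator} and bounded convergence give $B_n\geq n$ with
\begin{equation}\label{eq:budget}
\int_\Theta e_{n,B_n}(\theta)\pi(\theta)\,d\theta\leq n^{-p}.
\end{equation}
Only now fix $\theta_0$ and $\epsilon$. Averaging over the simulations alone, set
\[
g_n(x_{1:n})=\E\int_{\far}\hat\pi_{n,B_n}(\theta'\mid S_n(x_{1:n}))\,d\theta'\in[0,1],
\qquad R_n(\theta)=P_{\theta,n}\,g_n.
\]
The function $g_n$ does not vary with $\theta$, and the theorem asserts that $R_n(\theta_0)\to0$.

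Let $V=\{\theta\in\Theta:\|\theta-\theta_0\|\leq\epsilon/2\}$. The set $V$ and the closure of $\far$ are disjoint and compact, and so are their images under the continuous injection $\Phi$. Hence there is $a>0$ with $\|\Phi(\theta)-\Phi(\theta')\|_\infty>2a$ for all $\theta\in V$ and $\theta'\in\far$.

Draw $T\sim\pi$, then the sketch $S$ of a series from $P_{T,n}$, and then, given $(T,S)$, a new parameter $T'\sim\pi_n(\cdot\mid S)$. By the definition of $\pi_n$, the pairs $(T,S)$ and $(T',S)$ have the same law. Therefore
\begin{equation}\label{eq:average}
\begin{aligned}
\int_VR_n(\theta)\pi(\theta)\,d\theta
&\overset{(\mathrm{i})}{\leq}\Prob(T\in V,\ T'\in\far)+n^{-p}\\
&\overset{(\mathrm{ii})}{\leq}\Prob(\|S-\Phi(T)\|_\infty>a)+\Prob(\|S-\Phi(T')\|_\infty>a)+n^{-p}\\
&\overset{(\mathrm{iii})}{=}2\,\Prob(\|S-\Phi(T)\|_\infty>a)+n^{-p}
\overset{(\mathrm{iv})}{=}o(n^{-p/2}),
\end{aligned}
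\end{equation}
where (i) replaces $\hat\pi_{n,B_n}$ by $\pi_n$ at the cost~\eqref{eq:budget}, (ii) uses the choice of $a$, (iii) uses the equality of laws, and (iv) uses~\eqref{eq:tail}.

\paragraph*{Step 3.}
Fix $h>0$ and let $U_n=\{\theta\in\Theta:\|\theta-\theta_0\|\leq h/\sqrt n\}$. For large $n$, this set lies in $V$. It also contains a cube of side $h/\sqrt{pn}$ with a vertex at $\theta_0$, even when $\theta_0$ is on the boundary of the box $\Theta$. Once $h/\sqrt n\leq\delta$, Lemma~\ref{lem:pinsker} and Assumption~\ref{a:kl} give
\[
R_n(\theta_0)\leq h\sqrt{C/2}+R_n(\theta)\qquad\text{for all }\theta\in U_n.
\]
Average this over $U_n$ with weight $\pi$. Since $\min_\Theta\pi>0$ by Assumption~\ref{a:prior}, \eqref{eq:average} yields
\[
R_n(\theta_0)\leq h\sqrt{C/2}+\frac{(pn)^{p/2}}{h^p\min_\Theta\pi}\int_VR_n(\theta)\pi(\theta)\,d\theta=h\sqrt{C/2}+o(1).
\]
Letting $n\to\infty$ and then $h\to0$ shows that $R_n(\theta_0)\to0$. \qed

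\section{Proof of Corollary~\ref{cor:wass}}

We follow \citet{wss_main}. Every probability measure $\Pi$ on $\Theta$ satisfies
\[
W_1(\Pi,\delta_{\theta_0})=\int_\Theta\|\theta-\theta_0\|\,d\Pi(\theta)\leq\epsilon+\operatorname{diam}(\Theta)\,\Pi(\far).
\]
Apply this to $\hat\Pi_{n,B_n}$, take expectations, and let $n\to\infty$ and then $\epsilon\to0$. Theorem~\ref{thm:main} gives the first claim. Under the additional hypothesis, the same reasoning gives $\E[W_1(\Pi_n^X,\delta_{\theta_0})]\to0$, and the triangle inequality for $W_1$ gives the second claim. \qed

\end{document}
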